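# Radius Theorems for Monotone Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a set-valued mapping from a real Banach space to its dual that is locally monotone at a point of its graph, with finite modulus $m$. We prove that the least Lipschitz modulus of a perturbation destroying local monotonicity is $m$, and that it is attained by the gradient of a concave $C^{1,1}$ function. This strengthens a Hilbert space theorem of Dontchev, Eberhard and Rockafellar, and needs neither maximality of $F$ nor any geometric condition on the space. For linear perturbations and $m>0$, we determine the best constant comparing the radius with $m$, and show that it is already best for subdifferentials. It equals $1$ in $\ell_1$ and $2^{2/p-1}$ in $\ell_p$ for $1<p\le2$, and is infinite for $p>2$. The rank-one assertion of the earlier theorem fails in infinite-dimensional Hilbert spaces; for $m>0$ we replace it by an exact formula valid in all reflexive spaces. An application gives the radius of tilt stability in any Banach space.

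**Key Words.** local monotonicity, radius theorem, Banach space, concave perturbation, rank-one perturbation, tilt stability.

**AMS Subject Classification.** 47H05, 49J53, 46B20, 90C31.

## 1 Introduction

In this paper $X\ne\{0\}$ is a real Banach space with dual $X^*$, and $\langle y,x\rangle$ is the value of $y\in X^*$ at $x\in X$. We consider a mapping $F:X\rightrightarrows X^*$ and a point $(\bar x,\bar y)$ of its graph. Given $\sigma\in\mathbb R$, we call $F$ *$\sigma$-monotone at $\bar x$ for $\bar y$* if some neighborhood $W$ of $(\bar x,\bar y)$ satisfies

$$\langle y-y',x-x'\rangle\ge\sigma\|x-x'\|^2\quad\text{for all }(x,y),(x',y')\in W\cap\operatorname{gph}F.$$

For $\sigma=0$ we say *monotone*. We say *maximal monotone* at $\bar x$ for $\bar y$ if, moreover, $W$ can be chosen so that no further point of $W$ can be adjoined to the graph while keeping the inequality. The moduli of monotonicity and of Lipschitz continuity are

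$$\operatorname{mon}(F;\bar x|\bar y)=\liminf_{\substack{(x,y),(x',y')\to(\bar x,\bar y)\\ \text{in }\operatorname{gph}F,\ x\ne x'}}\frac{\langle y-y',x-x'\rangle}{\|x-x'\|^2},\qquad \operatorname{lip}(f;\bar x)=\limsup_{\substack{x,x'\to\bar x\\ x\ne x'}}\frac{\|f(x)-f(x')\|}{\|x-x'\|}.$$

Local properties of a sum $F+f$, with $f:X\to X^*$, are always understood at $\bar x$ for $\bar y+f(\bar x)$, and we write $\operatorname{mon}(F+f)$ for the modulus there. We set $\inf\emptyset=\infty$ and $a/0=\infty$ for $a>0$.

A function $h:X\to\mathbb R$ is $C^{1,1}$ if it has a globally Lipschitz Fréchet derivative $\nabla h$. Following Ioffe [10], a function $f$ is *Lipschitz rank one* on an open set if, near each point of the set, it is a Lipschitz scalar function times a fixed vector.

Dontchev, Eberhard and Rockafellar [4, Theorem 1] considered a Hilbert space $X$ and a mapping that is maximal monotone at $\bar x$ for $\bar y$. They showed that the infimal size of a linear or Lipschitz perturbation destroying local monotonicity is $\operatorname{mon}(F;\bar x|\bar y)$. Our first result removes both hypotheses, shows that the infimum is attained, and provides an extremal perturbation of potential type.

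**Theorem 1** (radius theorem for monotonicity in Banach spaces). *Let $F:X\rightrightarrows X^*$ be monotone at $\bar x$ for $\bar y$. Then*

$$\inf_{f:X\to X^*}\{\operatorname{lip}(f;\bar x)\mid F+f\text{ is not monotone at }\bar x\text{ for }\bar y+f(\bar x)\}=\operatorname{mon}(F;\bar x|\bar y).\tag{1}$$

*If the modulus is finite, the infimum is attained by a globally Lipschitz $f$ with $f(\bar x)=0$, which can be chosen to have either one of the following properties:*

*(a) $f=\nabla h$ for a concave $C^{1,1}$ function $h$;*

*(b) $f$ is Lipschitz rank one on $X\setminus\{\bar x\}$.*

In a Hilbert space, the inequality $\le$ in (1) can be seen by adding a negative multiple of the identity. A general Banach space offers no such operator. Moreover, (a) holds in spaces such as $c_0$ and $\ell_p$, $1\le p<2$, which have no $C^{1,1}$ bump function [3, Chapter V].

Our second result determines what remains true for linear perturbations. Write $x^*\otimes x^*$ for the operator $x\mapsto\langle x^*,x\rangle x^*$. Let $\mathcal B$ be any of the following classes of operators from $X$ to $X^*$:

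- $\mathcal L$, all bounded linear operators;
- $\mathcal S$, the symmetric negative semidefinite ones;
- $\mathcal K$, the compact ones;
- $\mathcal R=\{-x^*\otimes x^*\mid x^*\in X^*\}$, the members of $\mathcal S$ of rank at most one.

Put

$$\operatorname{rad}_{\mathcal B}(F;\bar x|\bar y)=\inf\{\|B\|\mid B\in\mathcal B,\ F+B\text{ is not monotone at }\bar x\text{ for }\bar y+B\bar x\}.$$

For sequences $u=(u_k)$ of unit vectors, define

$$\kappa_{\mathcal B}(u)=\sup_{B\in\mathcal B,\ \|B\|\le1}\ \limsup_{k\to\infty}\,\big(-\langle Bu_k,u_k\rangle\big),\qquad \kappa_{\mathcal B}(X)=\inf_u\kappa_{\mathcal B}(u)\in[0,1].$$

**Theorem 2** (sharp radius theorem for linear perturbations).

*(a) If $m=\operatorname{mon}(F;\bar x|\bar y)\in(0,\infty)$, then $m\le\operatorname{rad}_{\mathcal B}(F;\bar x|\bar y)\le m/\kappa_{\mathcal B}(X)$.*

*(b) Whenever $1\le\rho<1/\kappa_{\mathcal B}(X)$, there is a proper lower semicontinuous convex function $\varphi$ on $X$ such that $\partial\varphi$ is maximal monotone at $0$ for $0$ and*

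$$\operatorname{mon}(\partial\varphi;0|0)=1,\qquad\operatorname{rad}_{\mathcal B}(\partial\varphi;0|0)=\rho.$$

*Hence $\operatorname{rad}_{\mathcal B}=\operatorname{mon}$ for all locally maximal monotone mappings with positive finite modulus if and only if $\kappa_{\mathcal B}(X)=1$.*

*(c) The constants take the following values.*

| $X$ | $\kappa_{\mathcal L}=\kappa_{\mathcal S}$ | $\kappa_{\mathcal K}=\kappa_{\mathcal R}$ |
|---|---|---|
| finite-dimensional, or $\ell_1$ | $1$ | $1$ |
| infinite-dimensional Hilbert | $1$ | $0$ |
| $\ell_p$, $1<p\le2$ | $2^{1-2/p}$ | $0$ |
| $\ell_p$ or $L_p[0,1]$, $2<p<\infty$ | $0$ | $0$ |
| $c_0$, $C[0,1]$, $L_1[0,1]$ | $0$ | $0$ |

*For $X=L_p[0,1]$ with $1<p<2$, we have $\frac{p-1}{p+3}\le\kappa_{\mathcal S}(X)\le\kappa_{\mathcal L}(X)\le2^{1-2/p}$.*

We do not determine the exact constant in this last case.

It is also asserted in [4, Theorem 1] that the class $\mathcal R$ suffices in every Hilbert space. Theorem 2 shows that this is false in infinite dimensions. An explicit counterexample appears in Section 2, and the correct formula is in Theorem 8. Theorems 1 and 2 are proved in Sections 3 and 4, and Section 5 contains applications.

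Radius theorems for set-valued mappings originate in the work of Dontchev, Lewis and Rockafellar [5] on metric regularity. For that property, Ioffe [11] found that linear perturbations need not give the expected radius in infinite dimensions. Gfrerer and Kruger [9] recovered it with Lipschitz perturbations, for closed-graph mappings between Asplund spaces. These results do not yield Theorem 1, because the two moduli differ: a plane rotation by a right angle is an isometry with monotonicity modulus zero.

The idea behind Theorem 1(b), placing rank-one pieces on disjoint sets that accumulate at $\bar x$, comes from [9, 10]. The constants $\kappa_{\mathcal R}$ and $\kappa_{\mathcal L}$ are quantitative forms of the Schur property and of its analogue for quadratic forms; see [12] and [8].

## 2 Effects of Lipschitz and compact perturbations

We call a sequence $u=(u_k)$ a *secant sequence of $F$ with slope $a\in\mathbb R$* if there are $(x_k,y_k),(x_k',y_k')\in\operatorname{gph}F$, both tending to $(\bar x,\bar y)$, such that $x_k\ne x_k'$ and

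$$u_k=\frac{x_k-x_k'}{\|x_k-x_k'\|},\qquad a_k:=\frac{\langle y_k-y_k',x_k-x_k'\rangle}{\|x_k-x_k'\|^2}\to a.\tag{2}$$

If $m=\operatorname{mon}(F;\bar x|\bar y)$ is finite, it is the least slope. Also, $m>\sigma$ implies $\sigma$-monotonicity at $\bar x$ for $\bar y$, which in turn implies $m\ge\sigma$.

The following estimate is the Banach space form of [4, Theorem 4].

**Proposition 3** (stability of the modulus). *If $\operatorname{lip}(f;\bar x)<\infty$, then*

$$\operatorname{mon}(F;\bar x|\bar y)-\operatorname{lip}(f;\bar x)\le\operatorname{mon}(F+f)\le\operatorname{mon}(F;\bar x|\bar y)+\operatorname{lip}(f;\bar x).$$

**Proof.** The map $(x,y)\mapsto(x,y+f(x))$ is a bijection between the graphs. It and its inverse are continuous at the reference points. It changes each quotient in (2) by at most $\|f(x)-f(x')\|/\|x-x'\|$. $\square$

**Example 4** (failure of the rank-one formula). On $\ell_2$ let

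$$F=\partial\varphi,\qquad\varphi(x)=\tfrac12\|x\|^2+\sum_k|x_k|/k.$$

Then $F$ is maximal monotone and $F-I$ is monotone. If $e_k$ are the unit coordinate vectors, the graph contains $(0,e_k/k)$ and $(e_k/k,2e_k/k)$. Thus $\operatorname{mon}(F;0|0)=1$.

If $y\in F(x)$ and $\|y\|\le1/N$, then $x_1=\dots=x_N=0$. For any compact $B$ and large $N$, the restriction of $B$ to the subspace of such $x$ has norm less than $1$. Hence $F+B$ is monotone at $0$ for $0$, and

$$\operatorname{rad}_{\mathcal R}(F;0|0)=\operatorname{rad}_{\mathcal K}(F;0|0)=\infty.$$

The rank-one operator in [4, (16)] is built from a single pair of points of the graph. To destroy a local property, one perturbation must act on pairs arbitrarily close to the reference point. The next section constructs such a perturbation.

## 3 Proof of Theorem 1

The main step is an interpolation result that does not involve $F$.

**Lemma 5** (interpolation along a sequence of pairs). *Let $x_k,x_k'\to0$ with $x_k\ne x_k'$, and let $0\le\lambda_k\to\lambda<\infty$. There is a globally Lipschitz $P:X\to X^*$ with $P(0)=0$ and $\operatorname{lip}(P;0)\le\lambda$ such that*

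$$\langle P(x_k)-P(x_k'),x_k-x_k'\rangle\ge\lambda_k\|x_k-x_k'\|^2\quad\text{for infinitely many }k.\tag{3}$$

*One can take $P$ to be the gradient of a convex $C^{1,1}$ function or, alternatively, Lipschitz rank one on $X\setminus\{0\}$.*

The proof uses standard logarithmic cutoffs. As is customary in smooth approximation [3], we localize by finitely many linear functionals. Here they form an increasing sequence of quadratic forms, which keeps the main terms from overlapping.

**Proof.** *Step 1: cutoffs.* For each $\eta>0$ there is $\Lambda(\eta)>1$ with the following property. Whenever $0<s_0\le s_1$, some $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equals $1$ on $[s_0,s_1]$, vanishes outside $(s_0/\Lambda(\eta),\Lambda(\eta)s_1)$, and satisfies

$$|s\chi'(s)|\le\eta,\qquad s^2|\chi''(s)|\le\eta.\tag{4}$$

Indeed, fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $s>0$ put

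$$\chi(s)=\theta\big(L^{-1}\log(s/s_0)\big)\,\theta\big(L^{-1}\log(s_1/s)\big).$$

The left sides in (4) are $O(1/L)$ uniformly in $s,s_0,s_1$. Take $L$ large and $\Lambda(\eta)=e^L$.

Let $\eta_k=2^{-k}/(240k)$. We choose a subsequence inductively and relabel it, together with the $\lambda_k$. For the $k$th chosen pair, let $r_k$ and $R_k$ be the least and greatest nonzero numbers among $\|x_k\|^2$ and $\|x_k'\|^2$. Set

$$\alpha_k=r_k/\Lambda(\eta_k),\qquad\beta_k=3kR_k\Lambda(\eta_k).$$

Since the pairs tend to zero, we can arrange that $\beta_k\le\alpha_{k-1}/2$ for $k\ge2$. Let $\chi_k$ be a cutoff satisfying (4) with $\eta=\eta_k$, equal to $1$ on $[r_k,3kR_k]$ and to $0$ outside $(\alpha_k,\beta_k)$.

*Step 2: quadratic forms.* Choose norm-one functionals $\ell_k,b_k,b_k'$ with

$$\ell_k(x_k-x_k')=\|x_k-x_k'\|,\qquad b_k(x_k)=\|x_k\|,\qquad b_k'(x_k')=\|x_k'\|,$$

and define

$$q_k(x)=\sum_{j\le k}\big(\ell_j(x)^2+b_j(x)^2+b_j'(x)^2\big),\qquad g_k(x)=\tfrac12\chi_k(q_k(x))\,\ell_k(x)^2.$$

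Then $\ell_k(x)^2\le q_k(x)\le3k\|x\|^2$ and $q_k\le q_{k+1}$. If $q_k(x)>\alpha_k$ and $j>k$, then $q_j(x)>\alpha_k>\beta_j$. Therefore

$$\text{each }x\text{ satisfies }\alpha_k<q_k(x)<\beta_k\text{ for at most one }k.\tag{5}$$

For all other $k$, the function $g_k$ and its first two derivatives vanish at $x$.

A nonzero point $x\in\{x_k,x_k'\}$ has $q_k(x)\in[r_k,3kR_k]$, where $\chi_k=1$ and $\chi_k'=0$. Thus

$$\nabla g_k(x)=\ell_k(x)\ell_k\quad\text{for }x\in\{x_k,x_k'\},\tag{6}$$

the case $x=0$ being trivial.

*Step 3: convexification.* Omit the index $k$, evaluate $\chi$ and its derivatives at $q(x)$, and put $d=\langle\nabla q(x),v\rangle$. Then $d^2\le4q(x)q(v)$, and

$$D^2g(x)[v,v]=\chi\,\ell(v)^2+2\chi' d\,\ell(x)\ell(v)+\tfrac12\chi''d^2\ell(x)^2+\chi'q(v)\ell(x)^2.$$

By (4), the last three terms are bounded in absolute value by $4\eta q(v)$, $2\eta q(v)$ and $\eta q(v)$. Hence

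$$\big|D^2g_k(x)[v,v]-\chi_k(q_k(x))\ell_k(v)^2\big|\le7\eta_kq_k(v).\tag{7}$$

Take a $C^\infty$ function $\gamma_k$ that vanishes on $(-\infty,\alpha_k/2]$, has $\gamma_k'=1$ on $[\alpha_k,\infty)$, and satisfies $0\le\gamma_k''\le4/\alpha_k$. For $c_k=\gamma_k\circ q_k$ we have $D^2c_k(x)[v,v]=2\gamma_k'q_k(v)+\gamma_k''d^2$, so

$$0\le D^2c_k(x)[v,v]\le18q_k(v),\qquad D^2c_k(x)[v,v]\ge2q_k(v)\ \text{ if }q_k(x)\ge\alpha_k.\tag{8}$$

Put $h_k=g_k+4\eta_kc_k$. From (7), (8) and $79\cdot3k\eta_k\le2^{-k}$ we get

$$0\le D^2h_k(x)[v,v]\le\big(\chi_k(q_k(x))+2^{-k}\big)\|v\|^2.\tag{9}$$

In particular, $h_k$ is convex. It vanishes where $q_k\le\alpha_k/2$.

*Step 4: summation.* Let $H_n=\sum_{k\le n}\lambda_kh_k$. By Cauchy–Schwarz, the operator norm of a positive semidefinite symmetric form is the supremum of its diagonal values on the unit ball. Thus (5) and (9) show that $\nabla H_n$ is Lipschitz with constant $K=2\sup_k\lambda_k$.

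On the ball $\|x\|^2<\alpha_N/(6N)$, the functions $h_1,\dots,h_N$ vanish. There the Lipschitz constant is at most

$$(1+2^{-N})\sup_{k>N}\lambda_k.\tag{10}$$

By (8), $\|4\eta_k\nabla c_k(x)\|\le2^{-k}\|x\|$ and $|4\eta_kc_k(x)|\le2^{-k}\|x\|^2$. Together with (5), this shows that $H_n$ converges pointwise to a convex function $H$, and that $\nabla H_n$ converges pointwise in norm to some $P$ with $P(0)=0$. Passing to the limit in

$$|H_n(x+v)-H_n(x)-\langle\nabla H_n(x),v\rangle|\le\tfrac K2\|v\|^2$$

gives $P=\nabla H$. The Lipschitz bounds also pass to the limit. So $H$ is $C^{1,1}$, and (10) gives $\operatorname{lip}(P;0)\le\lambda$.

Finally, $H-\lambda_kg_k=4\lambda_k\eta_kc_k+\sum_{j\ne k}\lambda_jh_j$ is convex, so its gradient is monotone. This and (6) give (3) for every chosen pair.

*Step 5: the rank-one alternative.* Put instead

$$P(x)=\sum_k\lambda_k\xi_k(x)\ell_k,\qquad\xi_k(x)=\chi_k(\|x\|^2)\ell_k(x).$$

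The supports of the $\xi_k$ lie in the disjoint closed shells $\alpha_k\le\|x\|^2\le\beta_k$, which accumulate only at $0$. By (4), the Lipschitz function $t\mapsto\xi_k(x+tv)$ has derivative at most $(1+2\eta_k)\|v\|$ in absolute value almost everywhere.

Integrate the partial sums along segments and pass to the limit. This shows that $P$ is globally Lipschitz, with constant at most $\sup_{k>N}\lambda_k(1+2\eta_k)$ on the ball $\|x\|^2<\alpha_N$. It is Lipschitz rank one away from $0$. For $x\in\{x_k,x_k'\}$ we have $P(x)=\lambda_k\ell_k(x)\ell_k$, which gives (3). $\square$

**Completion of the proof of Theorem 1.** Let $m=\operatorname{mon}(F;\bar x|\bar y)\ge0$, and translate so that $\bar x=0$. If $\operatorname{lip}(f;0)<m$, then $\operatorname{mon}(F+f)>0$ by Proposition 3. This proves the inequality $\ge$ in (1) and settles the case $m=\infty$.

If $m<\infty$, choose points as in (2) with $a_k\to m$. Apply either version of Lemma 5 with $\lambda_k=|a_k|+1/k$, and put $f=-P$. For infinitely many $k$,

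$$\langle y_k+f(x_k)-y_k'-f(x_k'),x_k-x_k'\rangle\le(a_k-\lambda_k)\|x_k-x_k'\|^2<0.$$

These points of $\operatorname{gph}(F+f)$ tend to $(0,\bar y)$, so $F+f$ is not monotone at $0$ for $\bar y$. Since $\operatorname{lip}(f;0)\le m$, the infimum equals $m$ and is attained by $f$. $\square$

## 4 Proof of Theorem 2

We first express the linear radii through secant sequences.

**Proposition 6.** *If $0<\operatorname{mon}(F;\bar x|\bar y)<\infty$, then*

$$\operatorname{rad}_{\mathcal B}(F;\bar x|\bar y)=\inf\{a/\kappa_{\mathcal B}(u)\mid u\text{ is a secant sequence of }F\text{ with slope }a\}.\tag{11}$$

*If $X$ is reflexive, it suffices to use weakly convergent sequences $u$.*

**Proof.** Suppose that $B\in\mathcal B$ and $F+B$ is not monotone. There are pairs tending to the reference point for which, in the notation of (2),

$$a_k<-\langle Bu_k,u_k\rangle\le\|B\|.$$

Pass to a subsequence so that $a_k\to a>0$ and, in the reflexive case, so that $u_k$ converges weakly. Then $a\le\|B\|\kappa_{\mathcal B}(u)$. This proves the inequality $\ge$.

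Conversely, let $r>a/\kappa_{\mathcal B}(u)$. Some $B\in\mathcal B$ with $\|B\|\le1$ satisfies $r\limsup_k(-\langle Bu_k,u_k\rangle)>a$. Then $\operatorname{mon}(F+rB)<0$, so the radius is at most $r$. $\square$

**Lemma 7.** *Let $u=(u_k)$ be a sequence of unit vectors in $X$.*

*(a) If $u_k\to w$ weakly, then $\kappa_{\mathcal R}(u)=\kappa_{\mathcal K}(u)=\|w\|^2$.*

*(b) If $X=\ell_p$, $1<p\le2$, and $u_k\to w$ weakly, then*

$$\kappa_{\mathcal S}(u)=\kappa_{\mathcal L}(u)=\|w\|^2+(1-\|w\|^p)^{2/p}.$$

*(c) If $X=\ell_1$, then $\kappa_{\mathcal R}(u)=1$.*

*(d) If $X=L_p[0,1]$, $1<p<2$, then $\kappa_{\mathcal S}(u)\ge(p-1)/(p+3)$.*

**Proof.** (a) For compact $B$ we have $Bu_k\to Bw$ in norm, so $\langle Bu_k,u_k\rangle\to\langle Bw,w\rangle$. The value $\|w\|^2$ is obtained from $B=-w^*\otimes w^*$, where $w^*$ is a norm-one functional norming $w$.

(b) Put $z_k=u_k-w$. Then $\|z_k\|^p\to1-\|w\|^p$, and for $B\in\mathcal L$,

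$$\langle Bu_k,u_k\rangle=\langle Bw,w\rangle+\langle Bz_k,z_k\rangle+o(1).$$

This gives the upper bound.

For the lower bound, fix $I_0=\{1,\dots,n\}$. By coordinatewise convergence, we can choose successive finite intervals $I_1,I_2,\dots$ beyond $I_0$ and increasing indices $k_i$ such that

$$\|u_{k_i}|_{I_i}\|^p\ge1-\|w\|^p-1/i.$$

Take norm-one functionals $z_i^*$ supported on $I_i$, with $z_0^*$ norming $w|_{I_0}$ and $z_i^*$ norming $u_{k_i}|_{I_i}$ for $i\ge1$. Since $p\le2$,

$$\sum_i\langle z_i^*,x\rangle^2\le\sum_i\|x|_{I_i}\|^2\le\|x\|^2.$$

So $B=-\sum_iz_i^*\otimes z_i^*$, defined through its bilinear form, belongs to $\mathcal S$ and has norm at most $1$. Testing it on $u_{k_i}$ gives

$$\kappa_{\mathcal S}(u)\ge\|w|_{I_0}\|^2+(1-\|w\|^p)^{2/p}.$$

Now let $n\to\infty$.

(c) Passing to a subsequence cannot increase $\kappa_{\mathcal B}(u)$, so we may assume that $u_k\to w$ coordinatewise. Make the same choices with $p=1$. The coordinatewise sum $z^*=\sum_iz_i^*$ has norm one in $\ell_\infty$. Bounding the contribution outside $I_0\cup I_i$ by the norm of $u_{k_i}$ there, we obtain

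$$\liminf_i\langle z^*,u_{k_i}\rangle\ge2\big(\|w|_{I_0}\|+1-\|w\|\big)-1.$$

The right side tends to $1$ as $n\to\infty$.

(d) We use an upper estimate for a sequence in the dual, as in [8]. Let $K=1/(p-1)$, and let $J:X^*\to X$ be the duality mapping, which is homogeneous and norm continuous. By [15],

$$\|y+z\|^2\le\|y\|^2+2\langle z,Jy\rangle+K\|z\|^2\quad\text{for }y,z\in X^*.$$

Choose norm-one functionals $u_k^*$ norming $u_k$. We may assume that they converge weakly to some $w^*$. Put $z_k^*=u_k^*-w^*$, so that $\|z_k^*\|\le2$.

Given $\varepsilon>0$, compactness of finite-dimensional spheres yields a subsequence such that

$$|\langle z_k^*,Jy\rangle|\le\varepsilon2^{-k}\|y\|\quad\text{for all }y\in\operatorname{span}\{w^*,z_1^*,\dots,z_{k-1}^*\}.$$

With $C=4K+\varepsilon$, such $y$ satisfy $\|y+tz_k^*\|^2\le(1+\varepsilon4^{-k})\|y\|^2+Ct^2$. By induction, for finite sums,

$$\Big\|t_0w^*+\sum_{k\ge1} t_kz_k^*\Big\|^2\le e^\varepsilon\Big(t_0^2+C\sum_{k\ge1} t_k^2\Big).$$

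Taking $t_0=\langle w^*,x\rangle$ and $t_k=\langle z_k^*,x\rangle/C$ gives

$$Q(x):=\langle w^*,x\rangle^2+C^{-1}\sum_k\langle z_k^*,x\rangle^2\le e^\varepsilon\|x\|^2.$$

Since $\langle w^*,u_k\rangle+\langle z_k^*,u_k\rangle=1$, Cauchy–Schwarz gives $Q(u_k)\ge1/(1+C)$. Use the symmetric operator with quadratic form $-e^{-\varepsilon}Q$, and let $\varepsilon\to0$. This yields $\kappa_{\mathcal S}(u)\ge1/(1+4K)=(p-1)/(p+3)$. $\square$

We can now compute the radii of an individual mapping.

**Theorem 8** (exact linear radii). *Let $X$ be reflexive and $0<\operatorname{mon}(F;\bar x|\bar y)<\infty$. Let $\Gamma$ be the set of pairs $(w,a)$ such that $w$ is the weak limit of a secant sequence of $F$ with slope $a$. Then*

$$\operatorname{rad}_{\mathcal R}(F;\bar x|\bar y)=\operatorname{rad}_{\mathcal K}(F;\bar x|\bar y)=\inf_{(w,a)\in\Gamma}\frac a{\|w\|^2}.\tag{12}$$

*If $X=\ell_p$ with $2<p<\infty$, then (12) also gives $\operatorname{rad}_{\mathcal S}$ and $\operatorname{rad}_{\mathcal L}$. If $X=\ell_p$ with $1<p\le2$, then*

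$$\operatorname{rad}_{\mathcal S}(F;\bar x|\bar y)=\operatorname{rad}_{\mathcal L}(F;\bar x|\bar y)=\inf_{(w,a)\in\Gamma}\frac a{\|w\|^2+(1-\|w\|^p)^{2/p}}.$$

**Proof.** Combine Proposition 6 with Lemma 7(a),(b). For $p>2$, use Pitt's theorem that every bounded operator $\ell_p\to\ell_q$ with $1\le q<p<\infty$ is compact [1]. It gives $\mathcal L=\mathcal K$. $\square$

Sharpness in Theorem 2 rests on the next lemma. It shows that any sequence of directions can be made to govern the behavior of a subdifferential under all linear perturbations at once.

**Lemma 9** (realization by a subdifferential). *Let $(u_k)$ be unit vectors in $X$, and let $(m_k)$ be a bounded sequence in $[1,\infty)$. There is a proper lower semicontinuous convex function $\varphi$ with compact domain such that $\partial\varphi$ is maximal monotone at $0$ for $0$, the inverse $(\partial\varphi)^{-1}$ is single-valued and Lipschitz near $0$, and*

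$$\operatorname{mon}(\partial\varphi+B;0|0)=\liminf_k\big(m_k+\langle Bu_k,u_k\rangle\big)\quad\text{for every }B\in\mathcal L.\tag{13}$$

**Proof.** *Construction.* Put $\delta_0=1$ and $\delta_k=\delta_{k-1}^3/(1+m_k+2^k)$. On $[0,\delta_k]$ define $\omega_k$ and $\psi_k$ by

$$\omega_k(r)=\begin{cases}m_k+2^k,&r<2\delta_k/3,\\ m_k,&r\ge2\delta_k/3,\end{cases}\qquad\psi_k(0)=0,\qquad\psi_k'(r)=\delta_k+\int_0^r\omega_k.$$

Then $\delta_k\le\psi_k'\le\delta_{k-1}\le1$. The set

$$T=\Big\{t\in\ell_1\ \Big|\ t_k\ge0,\ \sum_kt_k/\delta_k\le1\Big\}$$

is convex and compact. The function $\Psi(t)=\sum_k\psi_k(t_k)$ is continuous and strictly convex on $T$. Let $St=\sum_kt_ku_k$ and

$$\varphi(x)=\inf\{\Psi(t)\mid t\in T,\ St=x\}.$$

By compactness, $\varphi$ is proper, lower semicontinuous and convex, with domain $S(T)$.

For $y\in X^*$, let $t(y)$ be the unique minimizer of $\Psi(t)-\langle y,St\rangle$ on $T$. Then $(\partial\varphi)^{-1}$ is the single-valued mapping $G(y)=St(y)$. Replacing a coordinate of $t$ by zero preserves feasibility, and $\psi_k(r)>\delta_kr$ for $r>0$. Hence

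$$\|y\|\le\delta_k\quad\Longrightarrow\quad t_k(y)=0.\tag{14}$$

In particular, $G(0)=0$.

*The inequality $\ge$ in (13).* Let $\sigma$ be less than the right side of (13), and put $C=\|B\|+|\sigma|$. Choose $\varepsilon>0$ and $N$ such that

$$m_j+\langle Bu_j,u_j\rangle-\sigma\ge\varepsilon\quad(j>N),\qquad\varepsilon(2^N-C)\ge C^2.$$

For $\|y\|,\|y'\|\le\delta_N$, write $t=t(y)$, $t'=t(y')$, $d=t-t'$ and $v=Sd$. By (14), $t$ and $t'$ are supported on indices $k>N$. Adding the first-order optimality conditions for $t$ and $t'$ gives

$$\langle y-y',v\rangle\ge\sum_k\big(\psi_k'(t_k)-\psi_k'(t_k')\big)d_k=\int_0^1\sum_k\omega_k(t_k'+sd_k)\,d_k^2\,ds.\tag{15}$$

Fix $s\in[0,1]$. Since $t'+sd\in T$, at most one index $j$ satisfies $t_j'+sd_j\ge2\delta_j/3$. Such an index exceeds $N$. If there is none, take $j=N+1$.

Write $v=d_ju_j+z$. By Cauchy–Schwarz, $\|z\|^2\le2^{-N}\sum_{k\ne j}2^kd_k^2$. The integrand in (15) is therefore at least $m_jd_j^2+2^N\|z\|^2$. Also,

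$$\langle Bv,v\rangle-\sigma\|v\|^2\ge\big(\langle Bu_j,u_j\rangle-\sigma\big)d_j^2-C\big(2|d_j|\|z\|+\|z\|^2\big).$$

The sum of these two lower bounds is at least

$$\varepsilon d_j^2-2C|d_j|\|z\|+(2^N-C)\|z\|^2\ge0.$$

Integrating in $s$, we find

$$\langle y-y'+Bv,v\rangle\ge\sigma\|v\|^2,\qquad v=G(y)-G(y').$$

This proves the inequality $\ge$ in (13).

Taking $B=0$ and $\sigma=1/2$ shows that $G$ is Lipschitz on an open ball $V$ about $0$. Suppose that $(x,y)\in X\times V$ is monotonically related to the part of $\operatorname{gph}\partial\varphi$ in $X\times V$. Test it against $(G(y+sz^*),y+sz^*)$ and let $s\downarrow0$. We get $\langle z^*,G(y)-x\rangle\ge0$ for every $z^*\in X^*$, so $x=G(y)$. Thus $\partial\varphi$ is maximal monotone at $0$ for $0$. It is also globally maximal monotone, by [14].

*The inequality $\le$ in (13).* Let $u_k^*$ be a norm-one functional norming $u_k$. For $r\in\{2\delta_k/3,\delta_k\}$, put $y=\psi_k'(r)u_k^*$ and $t=t(y)$. Since $\|y\|\le\delta_{k-1}$, (14) gives $t_j=0$ for $j<k$. Feasibility gives $\sum_{j>k}t_j\le\delta_{k+1}$.

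Compare $t$ with the point of $T$ whose only nonzero coordinate is $r$ in position $k$. This yields

$$\psi_k(t_k)-\psi_k'(r)t_k-\delta_{k+1}\le\psi_k(r)-\psi_k'(r)r.$$

Since $\omega_k\ge1$, it follows that $\frac12(t_k-r)^2\le\delta_{k+1}\le\delta_k^3$. Hence $G(y)=ru_k+o(\delta_k)$ in norm as $k\to\infty$.

The two choices of $r$ thus give points $(x_k,y_k),(x_k',y_k')\to(0,0)$ of $\operatorname{gph}\partial\varphi$ with

$$x_k-x_k'=\tfrac13\delta_k\big(u_k+o(1)\big),\qquad y_k-y_k'=\tfrac13\delta_km_ku_k^*.$$

The corresponding quotient for $\partial\varphi+B$ is $m_k+\langle Bu_k,u_k\rangle+o(1)$, as required. $\square$

**Completion of the proof of Theorem 2.** Part (a) follows from (11), because $m$ is the least slope and $\kappa_{\mathcal B}(X)\le\kappa_{\mathcal B}(u)\le1$.

For (b), choose $u$ with $\kappa_{\mathcal B}(u)<1/\rho$, and fix a unit vector $e$. Apply Lemma 9 to the vectors $u_1,e,u_2,e,\dots$ and the numbers $1,\rho,1,\rho,\dots$. Then

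$$\operatorname{mon}(\partial\varphi+B;0|0)=\min\Big\{1+\liminf_k\langle Bu_k,u_k\rangle,\ \rho+\langle Be,e\rangle\Big\}.$$

This equals $1$ for $B=0$, and is positive for $B\in\mathcal B$ with $\|B\|<\rho$. It is negative for $B=-re^*\otimes e^*\in\mathcal R$, where $r>\rho$ and $e^*$ is a norm-one functional norming $e$. Hence the radius is $\rho$.

For (c), note that $\mathcal R\subset\mathcal S\subset\mathcal L$ and $\mathcal R\subset\mathcal K\subset\mathcal L$. In a reflexive space it suffices to consider weakly convergent sequences.

The first row of the table follows from Lemma 7(a),(c). Every other space in the table contains a weakly null sequence of unit vectors, so Lemma 7(a) gives the last column. In a Hilbert space, $-I\in\mathcal S$ gives $\kappa_{\mathcal S}=1$.

For $\ell_p$ with $1<p\le2$, the expression in Lemma 7(b) is least when $\|w\|^p=1/2$. Its value is then $2^{1-2/p}$, and it is realized by $u_k=2^{-1/p}(e_1+e_{k+1})$. For $p>2$, Pitt's theorem gives $\kappa_{\mathcal L}(\ell_p)=\kappa_{\mathcal K}(\ell_p)=0$.

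Since $L_p[0,1]$ contains $\ell_p$ isometrically, restriction of bilinear forms gives $\kappa_{\mathcal L}(L_p)\le\kappa_{\mathcal L}(\ell_p)$. Together with Lemma 7(d), this proves the claims about $L_p$ for $1<p<\infty$.

Finally, $c_0$, $C[0,1]$ and $L_1[0,1]$ have the Dunford–Pettis property [1]: $\langle y_k,u_k\rangle\to0$ whenever $(u_k)$ in $X$ and $(y_k)$ in $X^*$ are both weakly null. Taking $y_k=Bu_k$ gives $\kappa_{\mathcal L}=0$. $\square$

## 5 Applications

We begin with minimization. Let $g:X\to(-\infty,\infty]$ be finite at $\bar x$. Following Poliquin and Rockafellar [13], we call $\bar x$ a *tilt-stable minimizer* of $g$ if, for some closed ball $U$ centered at $\bar x$, the mapping

$$M_g(y)=\operatorname*{argmin}_{x\in U}\{g(x)-\langle y,x\rangle\}$$

is single-valued and Lipschitz near $0$, with $M_g(0)=\bar x$. Near $0$ this mapping does not depend on the admissible ball $U$. Put $\operatorname{tilt}(g;\bar x)=\operatorname{lip}(M_g;0)$.

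The next lemma uses the known link between tilt stability and uniform quadratic growth [2, 7], together with the contraction argument familiar from Robinson's inverse function theorem [6]. We give the proof because we need exact constants with no further assumption on $g$.

**Lemma 10.** *Let $\bar x$ be a tilt-stable minimizer of $g$, and let $\tau=\operatorname{tilt}(g;\bar x)$.*

*(a) We have $\operatorname{mon}(M_g^{-1};\bar x|0)=1/\tau$.*

*(b) Let $h:X\to\mathbb R$ be differentiable, with $\nabla h(\bar x)=0$ and $\operatorname{lip}(\nabla h;\bar x)<1/\tau$. Then $\bar x$ is a tilt-stable minimizer of $g+h$, and the graphs of $M_{g+h}^{-1}$ and $M_g^{-1}+\nabla h$ agree near $(\bar x,0)$.*

**Proof.** Write $M=M_g$ and take $l>\tau$. Choose $\varepsilon>0$ so that $M$ is $l$-Lipschitz on the ball $\|z\|\le2\varepsilon$, and so that $U'=\{x\mid\|x-\bar x\|\le l\varepsilon/2\}$ lies in $U$.

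Near $0$, the function $\pi(z)=\max_{x\in U}\{\langle z,x\rangle-g(x)\}$ satisfies

$$\langle v,M(z)\rangle\le\pi(z+v)-\pi(z)\le\langle v,M(z+v)\rangle.$$

So its derivative is $M$, and

$$\pi(z+v)\le\pi(z)+\langle v,M(z)\rangle+\tfrac l2\|v\|^2\quad\text{for }\|z\|,\|v\|\le\varepsilon.$$

Let $\|z\|\le\varepsilon/2$ and $x\in U'$. Choose $v$ with $\|v\|=\|x-M(z)\|/l\le\varepsilon$ and $\langle v,x-M(z)\rangle=\|x-M(z)\|^2/l$. The inequality $g(x)\ge\langle z+v,x\rangle-\pi(z+v)$ then gives

$$g(x)\ge g(M(z))+\langle z,x-M(z)\rangle+\tfrac1{2l}\|x-M(z)\|^2.\tag{16}$$

Adding two instances of (16) and letting $l\downarrow\tau$ gives the inequality $\ge$ in (a). The reverse inequality follows from $\langle z-z',x-x'\rangle\le\|z-z'\|\|x-x'\|$.

For (b), choose $l>\tau$ and $r>\operatorname{lip}(\nabla h;\bar x)$ with $lr<1$. Shrink $\varepsilon$ so that $\nabla h$ is $r$-Lipschitz on $U'$. For $\|y\|\le(1-lr)\varepsilon/2$, the map $x\mapsto M(y-\nabla h(x))$ is a contraction of $U'$ into itself. Its fixed point $N(y)$ is Lipschitz in $y$, and $N(0)=\bar x$.

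Apply (16) with $z=y-\nabla h(N(y))$, and add the inequality

$$h(x)\ge h(N(y))+\langle\nabla h(N(y)),x-N(y)\rangle-\tfrac r2\|x-N(y)\|^2.$$

Since $r<1/l$, the point $N(y)$ is the unique minimizer of $g+h-\langle y,\cdot\rangle$ on $U'$. Uniqueness of the fixed point gives the statement about the graphs. $\square$

A radius theorem for $C^2$ minimization over a polyhedron in $\mathbb R^n$ is given in [4, Theorem 8]. The following result covers arbitrary objectives on arbitrary Banach spaces.

**Theorem 11** (radius theorem for tilt stability). *Let $\bar x$ be a tilt-stable minimizer of $g:X\to(-\infty,\infty]$ with $\operatorname{tilt}(g;\bar x)>0$. Then*

$$\min_{h\in C^{1,1}}\{\operatorname{lip}(\nabla h;\bar x)\mid\nabla h(\bar x)=0,\ \bar x\text{ is not a tilt-stable minimizer of }g+h\}=\frac1{\operatorname{tilt}(g;\bar x)},$$

*and the minimum is attained by a concave function.*

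**Proof.** Put $m=1/\operatorname{tilt}(g;\bar x)$. Lemma 10(b) gives the inequality $\ge$.

By Lemma 10(a) and Theorem 1(a), there is a concave $C^{1,1}$ function $h$ with

$$\nabla h(\bar x)=0,\qquad\operatorname{lip}(\nabla h;\bar x)=m,\qquad\operatorname{mon}(M_g^{-1}+\nabla h)\le0.$$

For $0<s<1$, Lemma 10 and Proposition 3 show that $\bar x$ is tilt-stable for $g+sh$, with

$$1/\operatorname{tilt}(g+sh;\bar x)=\operatorname{mon}(M_g^{-1}+s\nabla h)\le(1-s)m.$$

Suppose that $\bar x$ were tilt-stable for $g+h$. Applying the same results to $g+h$ and the perturbation $(s-1)h$ would give, for $s$ near $1$,

$$1/\operatorname{tilt}(g+sh;\bar x)\ge1/\operatorname{tilt}(g+h;\bar x)-(1-s)m.$$

The two estimates contradict each other as $s\uparrow1$. $\square$

*Remark.* The class $C^{1,1}$ cannot in general be replaced by $C^2$ in Theorems 1 and 11. In $X=\ell_p$ with $2<p<\infty$, apply Lemma 9 with $u_k=e_k$ and $m_k=1$. Then $0$ is a tilt-stable minimizer of $\varphi$ with modulus $1$, and Pitt's theorem gives $\operatorname{mon}(\partial\varphi+B)=1$ for every $B\in\mathcal L$.

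If $h$ is $C^2$, then $\operatorname{lip}(\nabla h-\nabla^2h(0);0)=0$. Hence $\operatorname{mon}(\partial\varphi+s\nabla h)=1$ for all $s$. If also $\nabla h(0)=0$, finitely many applications of Lemma 10, with small increments of $s$, show that $0$ is tilt-stable for $\varphi+h$. Thus no such $C^2$ perturbation destroys tilt stability, however large it is, while a concave $C^{1,1}$ perturbation of modulus $1$ does.

Our last application concerns hypomonotonicity, which means $\sigma$-monotonicity for some $\sigma<0$. By Proposition 3, no Lipschitz perturbation destroys this property. The infimum on the left side of [4, (33)] is therefore infinite. A finite radius appears once the level $\sigma$ is prescribed.

**Theorem 12** (radius theorem at a prescribed level). *Let $F:X\rightrightarrows X^*$ have a finite modulus $m=\operatorname{mon}(F;\bar x|\bar y)$, of either sign, and let $\sigma\le m$. Then*

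$$\min_{f:X\to X^*}\{\operatorname{lip}(f;\bar x)\mid F+f\text{ is not }\sigma\text{-monotone at }\bar x\text{ for }\bar y+f(\bar x)\}=m-\sigma.$$

*The minimum is attained by a function of either type in Theorem 1.*

**Proof.** Proposition 3 gives the inequality $\ge$. For the reverse inequality and attainment, repeat the completion of the proof of Theorem 1 with $\lambda_k=|a_k-\sigma|+1/k$. Then $\lambda_k\to m-\sigma$ and $a_k-\lambda_k<\sigma$. $\square$
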